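# Steepness of Generators of Gaussian Mixtures: From a Bound at One Point to the Optimal Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Li proved that a generator mapping a truncated Gaussian onto a Gaussian mixture has a large Jacobian norm, or "steepness," at some point. We determine how steep a generator must be on every fraction of the latent space. For each $\alpha\in(0,1]$ we give a closed formula for the least possible mean steepness of the steepest $\alpha$-fraction of latent points. The formula is sharp up to a factor depending only on the dimension $n\ge2$ and the number of modes. It is uniform in the mode locations, the variance and the truncation radius, and it includes the untruncated prior. A single generator attains it for all $\alpha$, and is therefore optimal for every increasing convex penalty on steepness, up to a constant rescaling. We also show that the factor $1/n$ in the exponent of Gao and Li is correct away from a thin neighborhood of a spanning tree of the modes, whereas crossing the longest edge of that tree costs an exponent without this factor.

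## 1 Introduction

A generator turns a unimodal noise prior into a data distribution. If the data have separated modes, the generator must stretch some latent regions strongly. Gao & Li (2025) measure this by the steepness $\mathcal S_g(z)=\|J_g(z)\|_2$. Consider a mixture of Gaussians with centers $x_1,\dots,x_N\in\mathbb R^n$ and variance $\sigma^2$, and a Gaussian prior truncated at radius $r$. Their Theorem 3.2 says that every $C^1$, piecewise injective generator has a point $z_*$ with

$$\mathcal S_g(z_*)\ge\sigma e^{-r^2/2}\max_{t\in[0,2]}\exp\Big(\frac{D(t\bar x)^2}{2n\sigma^2}\Big),\qquad D(y):=\min_i|y-x_i|,\tag{1}$$

where $\bar x$ is the mean of the centers.

This leaves three questions: (i) whether the factor $1/n$ and the dependence on $r$ are correct; (ii) how much of the latent space must be steep; and (iii) whether any generator meets the lower bounds. We answer all three. There are two causes of steepness, compared in Table 1, and up to constants there is no other.

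Table 1: The two causes of steepness. Here $\ell$ is the length of the longest edge of a minimum spanning tree of the centers.

| | **Valley** | **Tail** |
|---|---|---|
| Cause | Little mass lies between two groups of modes. | The prior density is bounded below and the data density is not. |
| Location | Can be confined near the spanning tree. | Every output $y$ with $D(y)>r\sigma$. |
| Size | $\sigma\exp(\ell^2/8\sigma^2)$ | $\sigma\exp\big((D(y)^2/\sigma^2-r^2)/2n\big)$ |

Our contributions are the following.

- **We bound the steepness from below on every fraction of the latent space (section 3).** The bounds hold for all locally Lipschitz generators and imply (1).
- **We construct one exact generator that matches all these bounds (section 4.1).** This is the main part of the work.
- **We deduce the sharp form of (1), the optimal moments of steepness, and simultaneous optimality for all convex penalties (section 4.2).**

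## 2 Preliminaries and Standing Assumptions

We fix the data and the prior in section 2.1, and define the quantity to be optimized in section 2.2.

### 2.1 Real Data and Noise Prior

**Assumption 2.1.** *Let $n,N\ge2$ and $\sigma>0$, and let $x_1,\dots,x_N\in\mathbb R^n$ be distinct. The data density is*
$$p=\sum_{i=1}^Np_i,\qquad p_i(y)=\frac1{N(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac{|y-x_i|^2}{2\sigma^2}\Big).$$

**Assumption 2.2.** *Let $1\le r\le\infty$. The prior $\gamma_r$ is $\mathcal N(0,I_n)$ conditioned on the ball $\mathcal B_r=\{|z|<r\}$.*

No separation of the centers is assumed. Fix a Euclidean minimum spanning tree $\mathcal T$ of the centers, viewed as a union of segments, and let $\ell$ be its longest edge length. Throughout, $c,C>0$ depend only on $n$ and $N$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 The Steepness Profile

A *generator* is a locally Lipschitz map $g:\mathcal B_r\to\mathbb R^n$ with $g_\#\gamma_r=p$. Its steepness is defined almost everywhere. Expectations of $\mathcal S_g$ are taken under $\gamma_r$.

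**Definition 2.1.** *The steepness profile of $g$ is*
$$\bar{\mathcal S}_g(\alpha)=\sup_{\gamma_r(E)=\alpha}\frac1\alpha\int_E\mathcal S_g\,d\gamma_r,\qquad0<\alpha\le1.$$

The profile equals the mean steepness at $\alpha=1$ and tends to the essential supremum as $\alpha\to0$. Our results are stated in terms of

$$\Lambda=1+\frac\ell\sigma,\qquad M=\exp\Big(\frac{\ell^2}{8\sigma^2}\Big),\qquad\kappa(y)=\exp\Big(\frac{D(y)^2/\sigma^2-r^2}{2n}\Big),$$

$$\Theta_{\rm val}(\alpha)=\frac{\log(1+\alpha\Lambda M)}{\alpha\Lambda},\qquad\Theta_{\rm tail}(\alpha)=\Big(\frac{e^{-r^2/2}\,(\log(e/\alpha))^{n/2-1}}{\alpha}\Big)^{1/n}.$$

When $r=\infty$, both $\kappa$ and $\Theta_{\rm tail}$ are zero.

## 3 Lower Bounds: Where Steepness Is Forced

We begin with the tail. The next theorem is the determinant argument of Gao & Li (2025), applied at every point and without injectivity.

**Theorem 3.1** (Pointwise steepness). *Every generator satisfies $\mathcal S_g(z)\ge\sigma\kappa(g(z))$ for almost every $z$.*

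Every neighborhood of $t\bar x$ has positive mass, so this improves the factor $e^{-r^2/2}$ in (1) to $e^{-r^2/2n}$. It also shows that the supremum of steepness is infinite whenever $r<\infty$. A sharp version of (1) must therefore refer to a region of the output space or to a fraction of the latent space.

**Theorem 3.2** (Steepness on every fraction of the latent space). *Every generator satisfies*
$$\bar{\mathcal S}_g(\alpha)\ge c\,\sigma\big(\Theta_{\rm val}(\alpha)+\Theta_{\rm tail}(\alpha)\big)\qquad(0<\alpha\le1).$$
*Moreover, $\mathcal S_g\ge c\sigma M$ on a set of positive measure on which $D(g(z))<\ell+\sigma$.*

## 4 Upper Bounds: One Generator for All Penalties

We state the construction and the main theorem in section 4.1, and their consequences in section 4.2.

### 4.1 The Optimal Profile

**Theorem 4.1** (A generator meeting the pointwise bound). *There are a generator $g_*$ and a latent set $E_*$, mapped by $g_*$ into the $C\sigma$-neighborhood of $\mathcal T$, such that almost everywhere*
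$$\mathcal S_{g_*}\le C\sigma M\ \text{ on }E_*,\qquad\mathcal S_{g_*}(z)\le C\sigma\max\{1,\kappa(g_*(z))\}\ \text{ off }E_*.$$

**Theorem 4.2** (Main theorem). *The same generator satisfies, for all $0<\alpha\le1$,*
$$\boxed{\ \inf_g\bar{\mathcal S}_g(\alpha)\ \asymp\ \bar{\mathcal S}_{g_*}(\alpha)\ \asymp\ \sigma\big(\Theta_{\rm val}(\alpha)+\Theta_{\rm tail}(\alpha)\big).\ }$$
*The infimum is over all generators. The constants do not depend on $\alpha$, $\sigma$, $r$ or the centers.*

The construction starts from a *sketch*, a map that distributes mass correctly up to constants at the scale on which $p$ is nearly constant. The sketch walks along $\mathcal T$, spreads latent cones around each mode, and reaches the far tail from nested balls at the boundary of the latent domain. We fold it into a piecewise affine map whose output density is comparable to $p$. Three Lipschitz corrections then make the density exactly $p$.

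### 4.2 Consequences

**Corollary 4.3** (Sharp form of (1)). *For every bounded open set $U\supset\{D<\ell+\sigma\}$,*
$$\inf_g\ \operatorname*{ess\,sup}_{g^{-1}(U)}\mathcal S_g\asymp\sigma\max\Big\{\exp\Big(\frac{\ell^2}{8\sigma^2}\Big),\ \exp\Big(\frac{\sup_UD^2/\sigma^2-r^2}{2n}\Big)\Big\}.$$

**Corollary 4.4** (All convex penalties). *For every generator $g$ and every nondecreasing convex $F:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,F(\mathcal S_{g_*}/C)\le\mathbb E\,F(\mathcal S_g).$$

**Corollary 4.5** (Moments). *We have $\inf_g\mathbb E\,\mathcal S_g\asymp\sigma+\ell$. If $1<q<n$, or if $r=\infty$ and $1<q<\infty$, then*
$$\inf_g\mathbb E\,\mathcal S_g^q\asymp\frac{\sigma^q}{1+\ell/\sigma}\exp\Big(\frac{(q-1)\ell^2}{8\sigma^2}\Big),$$
*with constants depending also on $q$. If $r<\infty$ and $q\ge n$, then $\mathbb E\,\mathcal S_g^q=\infty$ for every generator.*

**The role of invertibility.** Suppose that $r<\infty$ and that a generator is a homeomorphism of $\mathcal B_r$ onto $\mathbb R^n$. It maps every radius to a curve of infinite length, so polar coordinates give $\mathbb E\,\mathcal S_g=\infty$. No such map can replace $g_*$, whose moments of all orders below $n$ are finite.

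## 5 Related Work

We compare our results with earlier lower and upper bounds, and then credit the tools we use.

**Lower bounds.** Besides (1), Gao & Li (2025) treat the monotone map in dimension one. Salmona et al. (2022) use Gaussian isoperimetry to prove $\operatorname{Lip}(g)\ge\sigma e^{\ell^2/8\sigma^2}$ for two equally weighted modes and $r=\infty$. The closest recent work is Tam et al. (2026). For locally Lipschitz maps from log-concave priors, they bound from below the integral of the Jacobian norm over the preimage of a valley. They deduce moment bounds and apply them to two Gaussian components. Our valley estimate is their argument, applied to a separating function adapted to many modes. What we add is the explicit profile and a generator attaining it. In particular, Corollary 4.5 identifies the true order of the moments, including the polynomial factor.

**Upper bounds.** For $r=\infty$, Mikulincer & Shenfeld show that the heat-flow map is $\sigma e^{R^2/8\sigma^2}$-Lipschitz, where $R$ is the diameter of the set of centers. Gwóźdź (2026) gives dimension-free bounds for the Brenier map. Unlike ours, these constants do not depend on $n$ or $N$. However, $R$ can be as large as $(N-1)\ell$, and these bounds concern only the supremum of steepness under the untruncated prior.

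**Tools.** We use the flow method of Moser (1965) and Dacorogna & Moser (1990), Whitney cubes, and a ball-to-cube map as in Griepentrog et al. (2008). Piecewise affine folding is a familiar device in the theory of isometric maps (Gromov, 1986). Generators that walk through the data points appear in Stéphanovitch et al. (2024). Our nested balls resemble the construction of Kaufman (1979).

## 6 Conclusion

The steepness needed to generate a Gaussian mixture is the sum of a valley term and a tail term, and one generator attains it on every fraction of the latent space. Two limitations remain. We have not tracked the dependence of the constants on $n$ and $N$. Also, $g_*$ is only locally Lipschitz, like a ReLU network. Our lower bounds cover $C^1$ generators, but we have not shown that a $C^1$ generator attains them.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
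- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C*, 1990.
- W. Gao, M. Li. Evolution of discriminator and generator gradients in GAN training: from fitting to collapse. *TMLR*, 2025.
- J. Griepentrog, W. Höppner, H.-C. Kaiser, J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.*, 2008.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.
- R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.
- D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382, revised version.
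- J. Moser. On the volume elements on a manifold. *Trans. AMS*, 1965.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- A. Stéphanovitch, U. Tanielian, B. Cadre, N. Klutchnikoff, G. Biau. Optimal 1-Wasserstein distance for WGANs. *Bernoulli*, 2024.
- E. Tam, Q. Liu, B. Engelhardt, R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

**Roadmap.** The appendices contain all proofs.

- Appendix A proves the lower bounds.
- Appendix B proves three transport lemmas.
- Appendix C turns a sketch into an exact map.
- Appendix D constructs the sketch.
- Appendix E proves the results of section 4.

By scaling the output, we assume $\sigma=1$ from now on.

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 3.1

For compact $E\subset\mathcal B_r$, the area formula gives
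$$\gamma_r(E)\le\int_{g(E)}p\le\int_Ep(g(z))\,|\det J_g(z)|\,dz.$$
Hence the density of $\gamma_r$ is at most $p(g)\,\mathcal S_g^n$ almost everywhere. That density is at least $(2\pi)^{-n/2}e^{-r^2/2}$, while $p\le(2\pi)^{-n/2}e^{-D^2/2}$. ∎

### A.2 Proof of Theorem 3.2

Write a sample from $p$ as $Y=x_I+Z$, with $I$ uniform and $Z$ an independent standard Gaussian.

**(i) The tail term.** Always $D(Y)\le|Z|$. Equality holds if $I$ maximizes $\langle x_i,Z\rangle$, as one sees by expanding $|Z+x_I-x_j|^2$. Thus
$$N^{-1}\mathbb P(|Z|>R)\le\mathbb P(D(Y)>R)\le\mathbb P(|Z|>R).\tag{2}$$
Define $R_\beta\ge 0$ by $\mathbb P(|Z|>R_\beta)=\beta$. Since $\mathbb P(|Z|>R)\asymp(1+R)^{n-2}e^{-R^2/2}$,
$$e^{(R_\beta^2-r^2)/2n}\asymp\Theta_{\rm tail}(\beta).\tag{3}$$
For $\alpha\le1/N$, take $\beta=N\alpha$. Then (2) and Theorem 3.1 give $\bar{\mathcal S}_g(\alpha)\ge c\,\Theta_{\rm tail}(\alpha)$. For $\alpha>1/N$ we have $\Theta_{\rm tail}(\alpha)\le C$, and step (ii) suffices.

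**(ii) A constant lower bound.** Every bounded, locally Lipschitz $F$ satisfies Cheeger's inequality
$$\int|\nabla F|\,d\gamma_r\ge\sqrt{2/\pi}\,\inf_{m\in\mathbb R}\int|F-m|\,d\gamma_r.\tag{4}$$
For $r=\infty$ this follows from Gaussian isoperimetry. It passes to $\gamma_r$, which is a 1-Lipschitz image of $\gamma_\infty$ (Caffarelli, 2000).

By (2), the events $D(Y)\le1/2$ and $D(Y)\ge1$ both have probability at least $c$. Applying (4) to $\min(D\circ g,1)$ gives $\mathbb E[\mathcal S_g;\,D\circ g<1]\ge c$. As $\Theta_{\rm val}\le M$, this proves the theorem when $\ell$ is at most a constant $\ell_0(n,N)$.

**(iii) The valley term.** Let $\ell>\ell_0$, with $\ell_0$ large. Deleting a longest edge of $\mathcal T$ splits the indices into two sets $\mathcal I,\mathcal J$, with $|x_i-x_j|\ge\ell$ for all $i\in\mathcal I$, $j\in\mathcal J$. Let $u_{ij}$ be the unit vector from $x_i$ toward $x_j$. Define the 1-Lipschitz function
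$$\psi(y)=\min_{i\in\mathcal I}\max\Big\{\tfrac12|y-x_i|,\ \max_{j\in\mathcal J}\langle y-x_i,u_{ij}\rangle\Big\}.$$
For $i\in\mathcal I$ and $j\in\mathcal J$,
$$\psi(x_i+Z)\le\max\{|Z|/2,\ \max_{j'}\langle Z,u_{ij'}\rangle\},\qquad\psi(x_j+Z)\ge\ell+\min_{i'}\langle Z,u_{i'j}\rangle.$$

For $1\le k\le\ell^2/4$, put $s=\ell/2-k/\ell\ge\ell/4$ and $E_k=\{s<\psi\circ g<\ell/2\}$. Gaussian tail bounds and $s^2/2\ge\ell^2/8-k/2$ give
$$\gamma_r(E_k)\le Ce^{-s^2/2}/s\le Ce^{k/2}/(\Lambda M).$$
The events $\psi(Y)\le s$ and $\psi(Y)\ge\ell/2$ each have probability at least $1/(2N)$. Applying (4) to $\psi\circ g$ truncated to $[s,\ell/2]$ therefore gives
$$\mathbb E[\mathcal S_g;E_k]\ge ck/\Lambda.$$
For $k=1$, the mean of $\mathcal S_g$ on $E_1$ is at least $cM$. Also $D\circ g<\ell$ on $E_1$. This proves the second assertion.

The profile $\bar{\mathcal S}_g(\alpha)$ is nonincreasing and $\alpha\bar{\mathcal S}_g(\alpha)$ is nondecreasing. Hence
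$$\alpha\bar{\mathcal S}_g(\alpha)\ge\min\{1,\alpha/\gamma_r(E_k)\}\,\mathbb E[\mathcal S_g;E_k].$$
Put $x=\alpha\Lambda M$ and $k=\max(1,\log x)$, which is at most $\ell^2/4$. The right side is then at least $c\min(1,x)\,k/\Lambda\ge c\log(1+x)/\Lambda$. ∎

## B Three Transport Lemmas

Put
$$\lambda(y)=\frac1{1+D(y)},\qquad P(y)=e^{-D(y)^2/2}.$$
Then $p\asymp P$ and $|\nabla^kp|\le CP\lambda^{-k}$ for $k=1,2$. We use two facts repeatedly.

- **(F1)** If $|y'-y|\le a\lambda(y)$, then $|D(y')^2-D(y)^2|\le2a+a^2$. So $\lambda$, $P$ and $\kappa$ have comparable values at $y$ and $y'$, with constants depending on $a$.
- **(F2)** A curve with $|\dot y|\le C\lambda(y)$ on $[0,1]$ stays within $C'\lambda(y(0))$ of $y(0)$. Indeed, $\lambda^{-2}$ is at least 1 and changes at a bounded rate along the curve.

Write $\|z\|$ for the maximum norm. Let $\Omega=(-r,r)^n$, and let $\rho$ be the probability density on $\Omega$ proportional to $e^{-\|z\|^2/2}$.

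### B.1 Replacing the Ball by a Cube

**Lemma B.1.** *There is a $C$-Lipschitz map $\Psi:\mathcal B_r\to\Omega$ with $\Psi_\#\gamma_r=\rho$.*

*Proof.* In $\mathbb R^k\times\mathbb R$, map the unit sphere to the surface $\{\max(|x|,|t|)=1\}$, monotonically along each meridian, so that the normalized cone measures correspond. With respect to arc length on a meridian, both measures have density comparable to $|x|^{k-1}$. So the map is bi-Lipschitz on meridians and changes $|x|$ by a bounded factor. It is therefore bi-Lipschitz.

Its 1-homogeneous extension is bi-Lipschitz, multiplies volume by a constant, and turns the Euclidean norm into $\max(|x|,|t|)$. Repeating this on the factor $\mathbb R^k$ yields a map $\Psi$ with constant Jacobian and $\|\Psi(z)\|=|z|$. ∎

### B.2 A Weighted Divergence Equation

**Lemma B.2.** *Let $r\ge2$ and $w=e^{-\|z\|^2/2}$. Let $h$ be Lipschitz on $\Omega$, with $\int h=0$, $|h|\le w$ and $|\nabla h|\le(1+\|z\|)w$. Then $h=\operatorname{div}\xi$ for a Lipschitz field $\xi$ that vanishes on $\partial\Omega$ and satisfies*
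$$|\xi|\le\frac{Cw}{1+\|z\|},\qquad|\nabla\xi|\le Cw.$$
*The same holds on $\mathbb R^n$ with the Euclidean norm in place of $\|\cdot\|$.*

*Proof.* Set
$$\xi^0(z)=-z\int_1^{r/\|z\|}h(tz)\,t^{n-1}dt.$$
Differentiating along rays gives $\operatorname{div}\xi^0=h$ away from 0, and $\xi^0$ vanishes on $\partial\Omega$. For $\|z\|\ge1/2$ and $k\le n+1$,
$$\int_1^\infty t^kw(tz)\,dt\le Cw(z)/\|z\|^2.$$
This gives both bounds for $\xi^0$ on $\{\|z\|\ge1/2\}$. When $r<\infty$, differentiating the upper limit adds a term of size at most $C(r/\|z\|)^ne^{-r^2/2}\le Cw(z)$.

Let $\chi$ be a smooth cutoff equal to 0 for $\|z\|\le1/2$ and to 1 for $\|z\|\ge1$. The remainder $h_0=h-\operatorname{div}(\chi\xi^0)=(1-\chi)h-\nabla\chi\cdot\xi^0$ is $C$-Lipschitz, has integral zero, and is supported in $[-1,1]^n$.

Such a function is the divergence of a $C$-Lipschitz field supported in $[-1,1]^n$, by induction on $n$. Indeed, let $\bar h=\int h_0\,dz_1$, and let $b$ be a smooth probability density supported in $[-1,1]$. Take $\int_{-\infty}^{z_1}(h_0-b\bar h)$ as the first component, and $b(z_1)$ times a solution for $\bar h$ as the others. Add this field to $\chi\xi^0$. ∎

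**Moser's method.** Let $f_0,f_1$ be positive probability densities on $\Omega$ or $\mathbb R^n$, and let $f_t=(1-t)f_0+tf_1$. Suppose that $\operatorname{div}\xi=f_0-f_1$, and that $\xi/f_t$ is bounded, $C$-Lipschitz and zero on the boundary. Then $f_t$ solves the continuity equation with velocity $\xi/f_t$. By uniqueness (Ambrosio et al., 2008, section 8.1), the time-one flow pushes $f_0$ to $f_1$. This flow is $e^C$-bi-Lipschitz.

### B.3 Removing Jumps of a Density

Fix a unit vector $\mathbf e$. Call a Borel function $q$ *regular* if $0\le q\le CP$ and
$$\int_{-\lambda(y)}^{\lambda(y)}|q(y+t\mathbf e)-q(y'+t\mathbf e)|\,dt\le CP(y)\,|y-y'|\quad\text{whenever }|y-y'|\le\lambda(y).\tag{5}$$

**Lemma B.3.** *There is a positive linear operator $\mathcal A$ with the following properties for regular $q$.*

1. *$\int\mathcal Aq=\int q$, and $\mathcal Aq(y)$ depends only on $q$ in $B(y,1)$.*
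2. *$\mathcal Aq$ is Lipschitz, with $\mathcal Aq\le CP$ and $|\nabla\mathcal Aq|\le CP/\lambda$.*
3. *If also $q\ge cP$, then $\mathcal Aq\asymp P$, and a $C$-Lipschitz map $H_1$ with $|H_1(y)-y|\le\lambda(y)$ pushes $q$ to $\mathcal Aq$.*

*Proof.* Let $\eta=c_0\big(1-2\log((2\pi)^{n/2}p)\big)^{-1/2}$. For a small constant $c_0$, the bounds on the derivatives of $p$ give
$$\eta\asymp\lambda,\qquad\eta\le\lambda/10,\qquad|\nabla\eta|\le1/2,\qquad|\nabla^2\eta|\le C.$$
Define
$$F(y)=\int_{-\infty}^0q(y+t\mathbf e)\,dt,\qquad\tilde F(y)=\int_0^1F(y+u\eta(y)\mathbf e)\,du,$$
$$\mathcal Aq(y)=\partial_{\mathbf e}\tilde F(y)=\frac1{\eta(y)}\int_0^{\eta(y)}q(y+t\mathbf e)\Big(1+\frac{t\,\partial_{\mathbf e}\eta(y)}{\eta(y)}\Big)dt.$$
On each line parallel to $\mathbf e$, the functions $F$ and $\tilde F$ have the same limits at both ends. This gives property 1.

The last bracket lies in $[1/2,3/2]$, which gives the upper and lower bounds on $\mathcal Aq$. When $y$ moves to a nearby $y'$, the kernel in this integral changes by at most $C|y-y'|/\lambda(y)$ in $L^1(dt)$. Together with (5), this gives property 2.

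For property 3, let $H_1(y)=y-a(y)\mathbf e$ be the monotone rearrangement on each line. Thus $a(y)$ is the zero of
$$\Gamma(y,a)=\tilde F(y-a\mathbf e)-F(y)=\int_0^1\!\!\int_0^{u\eta(y-a\mathbf e)-a}q(y+t\mathbf e)\,dt\,du.$$
Since $\Gamma(y,0)\ge0\ge\Gamma(y,2\eta(y))$, we have $0\le a(y)\le2\eta(y)$. For $0\le a\le3\eta(y)$ and $y'$ near $y$, we have $\partial_a\Gamma(y,a)\le-cP(y)$, while (5) gives $|\Gamma(y,a)-\Gamma(y',a)|\le CP(y)|y-y'|$. So $a(\cdot)$ is $C$-Lipschitz. ∎

## C From a Sketch to an Exact Map

**Definition C.1.** *A sketch consists of a locally Lipschitz map $\phi:\Omega\to\mathbb R^n$ and a Borel function $\delta:\Omega\to(0,1]$ with the following properties.*

- **(S1)** *For a constant $c_1\in(0,1]$, we have $\delta(z')\asymp\delta(z)$ whenever $|z'-z|\le c_1\delta(z)$. Also $\|J_\phi\|_2\le C\lambda(\phi)/\delta$ almost everywhere.*
- **(S2)** *For every $a\ge1$ there is $C_a=C(a,n,N)$ such that, for all $y$,*
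$$\int_{\phi^{-1}(B(y,a\lambda(y)))}\rho(z)e^{\|z\|\delta(z)}dz\le C_a\lambda(y)^nP(y).$$
- **(S3)** *For every $y$ there is $z$ with $|\phi(z)-y|\le C\lambda(y)$, $\|z\|\delta(z)\le C$ and $\rho(z)\delta(z)^n\ge c\lambda(y)^nP(y)$.*
- **(S4)** *For every $i$, we have $\phi=x_i$ on a ball of radius $c$ in $(-1,1)^n$.*

**Proposition C.2.** *Let $r\ge2$ and let $(\phi,\delta)$ be a sketch. There are a $C$-Lipschitz map $H_0:\Omega\to\Omega$ and a map $G_*:\Omega\to\mathbb R^n$ such that*
$$(H_0)_\#\rho\le C\rho,\qquad(G_*\circ H_0)_\#\rho=p,\qquad|G_*-\phi|\le C\lambda(\phi).$$
*Near each $z$, the map $G_*$ is Lipschitz with constant at most $C\lambda(\phi(z))/\delta(z)$.*

*Proof.* **(i) A triangulation.** Use the closed cubes obtained by repeatedly bisecting $\bar\Omega$, or the standard dyadic cubes if $r=\infty$. Select the maximal cubes $Q$ with $\operatorname{diam}Q\le\frac{c_1}2\inf_{Q\cap\Omega}\delta$. By (S1), they cover $\Omega$, are locally finite, and satisfy $\operatorname{diam}Q\asymp\delta$ on $Q\cap\Omega$. Touching cubes have comparable sizes. By (S1) and (F2), on $Q$ and the cubes touching it, $\phi$ stays within $C\lambda(\phi(z))$ of $\phi(z)$, for any $z\in Q\cap\Omega$.

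Call a $k$-dimensional face of a selected cube *minimal* if it contains no smaller $k$-dimensional face of a selected cube. Because the cubes are dyadic, every face is a finite union of minimal faces of its own dimension, and distinct minimal faces have disjoint relative interiors. Triangulate the minimal faces in order of dimension, coning from the center of each over its boundary.

Each resulting $n$-simplex $T\subset Q$ has exactly one vertex of each *type* $k=0,\dots,n$, namely the center of a minimal $k$-face. Its vertices lie in a lattice of mesh $\asymp\operatorname{diam}Q$, so its inradius is comparable to $\operatorname{diam}Q$.

**(ii) Folding.** Let $\mathbf a_1,\dots,\mathbf a_n$ be the standard basis, and let $\mathbf a_0=-\sum_{k\ge1}\mathbf a_k$. For each vertex $v$, let $y_v$ be the image under $\phi$ of the center of a selected cube containing $v$. Let $\lambda_v$ be the power of 2 in $(\lambda(y_v)/2,\lambda(y_v)]$. For a large integer constant $K$, set
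$$G(v)=\lambda_v\big(\lfloor y_v/\lambda_v\rfloor+K\mathbf a_{\operatorname{type}(v)}\big),$$
with the floor taken coordinatewise. Extend $G$ affinely to each simplex.

Fix $z\in T\cap\Omega$ and write $\lambda=\lambda(\phi(z))$. The vertices of $G(T)$ are $\phi(z)+K\lambda_v\mathbf a_k+O(\lambda)$ for $k=0,\dots,n$. Here $\lambda_v\asymp\lambda$, and the implied constants do not depend on $K$. Every unit vector $u$ has $\max_k\langle\mathbf a_k,u\rangle\ge c$. Comparing support functions gives
$$B\big(\phi(z),(cK-C)\lambda\big)\subset G(T)\subset B\big(\phi(z),CK\lambda\big).\tag{6}$$
Fix $K$ so that $cK-C\ge1$ and so that $y\in G(T)$ whenever $z\in T$ is the point supplied for $y$ by (S3). Then $|G-\phi|\le C\lambda(\phi)$, and on $T$ all singular values of $J_G$ are comparable to $\lambda/\delta$.

The edge vectors of $G(T)$ are bounded integer vectors times $\min_v\lambda_v$, the minimum being over the vertices of $T$. So the unit facet normals $\nu$ of all the simplices $G(T)$ belong to one set of at most $C$ vectors. Choose a unit vector $\mathbf e$ with $|\langle\mathbf e,\nu\rangle|\ge c$ for all of them, and use it in Lemma B.3.

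**(iii) The folded density is regular.** Let $f$ be Lipschitz on $\Omega$, with
$$0\le f\le C\rho,\qquad|\nabla f|\le C(1+\|z\|)\rho.\tag{7}$$
Then $G_\#f$ has density $\sum_Tq_T$, where
$$q_T=\frac{|T|}{|G(T)|}\,\big(f\circ(G|_T)^{-1}\big)\,\mathbf 1_{G(T)}.$$
Put $m_T=\int_T\rho\,e^{\|z\|\delta}dz$. For $z,z'\in T\cap\Omega$ we have $\rho(z')\le\rho(z)e^{\|z\|\delta(z)/2}$ and $1+\|z'\|\operatorname{diam}T\le Ce^{\|z\|\delta(z)/2}$. Therefore
$$|T|\sup_T\big(f+|\nabla f|\operatorname{diam}T\big)\le Cm_T.$$
So on $G(T)$, the function $q_T$ is at most $Cm_T/\lambda^n$ and has Lipschitz constant at most $Cm_T/\lambda^{n+1}$.

By the choice of $\mathbf e$, the set $\{t:y+t\mathbf e\in G(T)\}$ has the form $\{t:t_-(y)\le t\le t_+(y)\}$, with $t_\pm$ both $C$-Lipschitz. Hence $q_T$ contributes at most $Cm_T\lambda^{-n}|y-y'|$ to the left side of (5).

Only simplices whose images meet $B(y,3\lambda(y))$ contribute. By (6), they are mapped by $\phi$ into $B(y,C\lambda(y))$. By (S2), their weights $m_T$ sum to at most $C\lambda(y)^nP(y)$. This proves both $G_\#f\le CP$ and (5), so $G_\#f$ is regular.

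Finally, the simplex containing the point in (S3) shows that $G_\#\rho\ge cP$.

**(iv) Balancing the modes.** Let $b_i$ be a $C$-Lipschitz probability density supported in the $i$th ball of (S4). Put
$$q_0=\mathcal A(G_\#\rho)\asymp P,\qquad q_i=\mathcal A(G_\#b_i)\quad(1\le i\le N).$$
For $i\ge1$, the density $q_i$ is $C$-Lipschitz and supported in $B(x_i,C)$. Choose a constant $\varepsilon>0$ with $\varepsilon q_0\le p$, and define
$$w_i=\int(p-\varepsilon q_0)\frac{p_i}p\ge0,\qquad f=\varepsilon\rho+\sum_iw_ib_i.$$
Since $\sum_i w_i=1-\varepsilon$, the function $f$ is a probability density. It satisfies (7), and $f\asymp\rho$. Lemma B.2, applied to a constant multiple of $\rho-f$, and Moser's method give a $C$-Lipschitz map $H_0$ pushing $\rho$ to $f$.

**(v) Exact correction.** Lemma B.3 gives $H_1$ pushing $G_\#f$ to $\tilde q=\varepsilon q_0+\sum_i w_iq_i\asymp P$. We have
$$\tilde q-p=\sum_ih_i,\qquad h_i=w_iq_i-(p-\varepsilon q_0)\frac{p_i}p.$$
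By construction $\int h_i=0$. Since $1/\lambda(y)\le1+|y-x_i|$, we also have $|h_i|\le Cp_i$ and $|\nabla h_i|\le C(1+|y-x_i|)p_i$.

Apply the Euclidean case of Lemma B.2 around each $x_i$ and add the solutions. This gives $\operatorname{div}\xi=\tilde q-p$, with $|\xi|\le C\lambda P$ and $|\nabla\xi|\le CP$. The velocity $\xi/((1-t)\tilde q+tp)$ is therefore $C$-Lipschitz and at most $C\lambda$ in norm. Its time-one flow $H_2$ pushes $\tilde q$ to $p$, and moves each $y$ by at most $C\lambda(y)$, by (F2). Take $G_*=H_2\circ H_1\circ G$. ∎

## D Construction of the Sketch

In this appendix $r\ge r_0$, where $r_0=r_0(n,N)$ is large.

### D.1 Bridges and Cones

Choose a walk $x_{i_0},\dots,x_{i_m}$ along the edges of $\mathcal T$ that visits every center, with $m\le2N$. Divide $[-1,1]$ into equal consecutive intervals $I_0,J_1,I_1,\dots,J_m,I_m$. Let
$$\tau(z)=\frac{z_1}{\max(1,z_n)}.$$
Its gradient is bounded where $|\tau|\le1$. We define a map $\phi_0$ on all of $\mathbb R^n$. Start with $\phi_0=x_{i_k}$ where $\tau\in I_k$, with the values $x_{i_0}$ for $\tau<-1$ and $x_{i_m}$ for $\tau>1$.

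**Bridges.** Write $x_{i_k}-x_{i_{k-1}}=Lu$ with $|u|=1$, and choose a linear isometry $O:\mathbb R^{n-1}\to u^\perp$. Let $\zeta(z)=(\operatorname{dist}(z_j,2\mathbb Z))_{j=2}^n\in[0,1]^{n-1}$. Where $\tau\in J_k$, put
$$\phi_0(z)=x_{i_{k-1}}+t(\tau)\,u+b(\tau)\,O\zeta(z).$$
The functions $t$ and $b$ are defined on the three thirds of $J_k$.

- On the first third, $t=0$ and $b$ rises linearly from 0 to 1.
- On the middle third, $b=1$, and $t$ is the increasing map sending the uniform law to the density on $[0,L]$ proportional to $e^{-\min(t,L-t)^2/2}$.
- On the last third, $t=L$ and $b$ falls linearly to 0.

Call the set where $\tau$ is in a middle third a *bridge*, and call it *long* if $L\ge1$. Put $s(z)=\min(t,L-t)$ on bridges and $s(z)=0$ elsewhere. Then $s$ is continuous and $s\le\ell/2$.

No center lies in the open ball having an edge of $\mathcal T$ as diameter, since otherwise the tree could be shortened. Thus $D(x_{i_{k-1}}+tu)=\min(t,L-t)$, and so $D(\phi_0)\ge s-\sqrt n$.

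**Cones.** For each $k$, choose two disjoint balls $B(\theta_\pm,2c_2)\subset I_k\times(-1,1)^{n-2}$, where $c_2>0$ is a constant. Let $\Pi_\pm:\mathbb R^{n-1}\to S^{n-1}$ be inverse stereographic projections that take the closed unit ball onto two opposite closed hemispheres. Let $\chi(\omega)=\min(1,2-|\omega|)$. At the points
$$z=h\,(\theta_\pm+c_2\omega,\,1),\qquad h\ge1,\quad|\omega|\le2,$$
we have $\tau\in I_k$ and $\|z\|=z_n=h$. There we redefine
$$\phi_0(z)=x_{i_k}+\min(1,h-1)\,h\,\chi(\omega)\,\Pi_\pm(\omega).$$
The added term is $C$-Lipschitz and vanishes on the boundary of this cone. The cones have the following covering property.

**(⋆)** For $h\ge2$, every point at distance $h$ from a center is the image of a cone point of height $h$ with $|\omega|\le1$.

**The mesh.** Put $\delta_0=\lambda(\phi_0)e^{-s^2/2}$. Both $\|J_{\phi_0}\|_2$ and $|\nabla s|$ are at most $Ce^{s^2/2}$, and $s\lambda(\phi_0)\le C$. Hence $\delta_0$ is $C$-Lipschitz, and $(\phi_0,\delta_0)$ satisfies (S1). It satisfies (S4) because the cones miss $(-1,1)^n$.

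### D.2 The Mass Bound

We check (S2) for $(\phi_0,\delta_0)$ on three parts of $\Omega$. Write $B=B(y,a\lambda(y))$. Constants involving $B$ may depend on $a$.

**Long bridges.** Under the measure $\rho e^{\|z\|}dz$, the pair $(\tau,\zeta)$ has bounded density. To see this, change variables from $z_1$ to $\tau$. The density in $(\tau,z_2,\dots,z_n)$ is at most $C\exp(-\|(z_2,\dots,z_n)\|^2/4)$. This is summable over the unit cubes on which $\zeta$ is an isometry.

The image of a long bridge therefore has density at most $Ce^{-s^2/2}$ at the point $x_{i_{k-1}}+tu+O\zeta$. At that point $D^2\le s^2+n$, so the density is at most $CP$. Integrating over $B$ gives the required bound. The same argument shows:

$$\text{under $\rho$ restricted to the long bridges, $s$ has density at most $Ce^{-s^2/2}$ on $[0,\ell/2]$.}\tag{8}$$

**Cone points with $h\ge2$ and $\chi\ge1/2$.** Here $h\ge D(\phi_0)$ and $\delta_0=\lambda(\phi_0)$. For $h\ge D\ge0$ we have
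$$-\frac{h^2}2+\frac h{1+D}\le-\frac{D^2}2+1.$$
So the integrand in (S2) is at most $CP(y)$ on the preimage of $B$. In the polar coordinate $R=h\chi(\omega)$ we have $dz\le CR^{n-1}dR\,d\omega$, and $\Pi_\pm$ is bi-Lipschitz on $\{|\omega|\le2\}$. Thus this part of the preimage has volume at most $C|B|$.

**All other points.** Here $D(\phi_0(z))\le\|z\|/2+C$. Their contribution is at most
$$C\int_{\|z\|\ge2D(y)-C}e^{-\|z\|^2/2+\|z\|}dz\le Ce^{-D(y)^2}\le C\lambda(y)^nP(y).$$

### D.3 Nested Balls for the Far Tail

If $r=\infty$, set $(\phi,\delta)=(\phi_0,\delta_0)$ and $\mathcal E=\emptyset$, and go to D.4. Otherwise, let $A\ge12$ be a large constant, take $r_0\ge A$, and put
$$\mathcal E=\{y:D(y)^2\ge r^2+A\}.$$
Until $A$ is fixed, constants do not depend on it.

**A forest in the output space.** Let $\mathcal V\subset\mathcal E$ be maximal such that the balls $B(v,\lambda(v))$, $v\in\mathcal V$, are disjoint. This set is locally finite, and every $y\in\mathcal E$ is within $3\lambda(y)$ of it.

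For $v\in\mathcal V$, move a distance $A\lambda(v)$ toward a nearest center, reaching a point $v'$ with $D(v')=D(v)-A\lambda(v)$. If $v'\notin\mathcal E$, call $v$ a *root*. Otherwise choose a *parent* $\hat v\in\mathcal V$ with $|\hat v-v'|\le3\lambda(v')\le4\lambda(v)$. Then
$$D(v)^2-r^2\in[A,3A]\ \text{ for roots},\qquad D(v)^2-D(\hat v)^2\in[A,3A]\ \text{ otherwise}.$$
So every line of ancestors ends at a root. By volume comparison, each vertex has at most $CA^n$ children. Define
$$d_v=\lambda(v)/\kappa(v).$$
The numbers $rd_v$ for roots, and $d_v/d_{\hat v}$ for other vertices, lie in $[\frac12e^{-3A/2n},\,e^{-A/2n}]$.

**Balls in the latent space.** We place balls $B_v=B(o_v,d_v)$ with centers on the hyperplane $\{z_n=r\}$.

For a root $v$, property (⋆) gives a cone point $z_v$ of height $r$ with $|\phi_0(z_v)-v|=D(v)-r\le2A/r$. For large $r_0$, the ball $B(z_v,5/r)$ lies in that cone. We choose $o_v$ within $1/r$ of $z_v$, one root at a time, so that the doubled balls $2B_v$ are disjoint.

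To see that this is possible, note that for large $A$ another root $w$ can interfere only if $|z_w-z_v|\le3/r$. This forces $|w-v|\le CA/r$, so there are at most $CA^n$ such roots. Each excludes at most a fraction $Ce^{-A(n-1)/2n}$ of the available $(n-1)$-dimensional disc. Since $n\ge2$, the total excluded fraction is less than 1 for large $A$.

By the same count, we can place the children of each vertex $w$ with centers in $\frac18B_w$, so that their doubled balls are disjoint and lie in $\frac14B_w$. Now fix $A$ and $r_0$.

**The modified map.** Define the cells
$$W_v=(\Omega\cap B_v)\setminus\bigcup_{\hat w=v}B_w.$$
The centers lie on $\partial\Omega$, and only finitely many radii exceed any given positive number. So the cells are locally finite in $\Omega$, and they partition the part of $\Omega$ inside the root balls. On $W_v$, set
$$\phi(z)=(1-\beta_v(z))\,\hat v+\beta_v(z)\,v,\qquad\beta_v(z)=\min\Big(1,\,2-\frac{2|z-o_v|}{d_v}\Big),\qquad\delta(z)=d_v.$$
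For a root, replace $\hat v$ by $\phi_0(z)$. Outside the root balls, keep $(\phi,\delta)=(\phi_0,\delta_0)$.

The map $\phi$ is continuous, since the children of $v$ lie where $\beta_v=1$. On $W_v$ we have $r-1/r\le\|z\|\le r$, and
$$|\phi-v|\le C\lambda(v),\qquad\|J_\phi\|_2\le\frac{C\lambda(v)}{d_v},\qquad\|z\|\delta\le1,\qquad\rho\,\delta^n\asymp\lambda(v)^nP(v).\tag{9}$$

### D.4 Verification

**(S1).** The derivative bound follows from D.1 and (9). A point within $cd_v$ of $W_v$ lies in $W_v$, in the cell of its parent or of a child, or, if $v$ is a root, outside all root balls. Parents and children have comparable radii. Near a root ball, $\delta_0\asymp1/r\asymp d_v$. This handles base points $z$ in the cells.

Now let $z$ be outside the root balls and let $|z'-z|\le c_1\delta_0(z)$. Then $\delta_0(z')\asymp\delta_0(z)$. If $z'$ is in a root ball $B_v$, both values are comparable to $d_v$. For small $c_1$ this forces $z'\notin\frac14B_v$, so $\delta(z')=d_v\asymp\delta(z)$.

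**(S2).** Outside the root balls, use D.2. By (9) and the disjointness of the balls $B(v,\lambda(v))$, at most $C_a$ cells have images meeting $B(y,a\lambda(y))$. Each contributes at most $C_a\lambda(y)^nP(y)$.

**(S3).** For $y\in\mathcal E$, choose $v\in\mathcal V$ within $3\lambda(y)$ of $y$, take any $z\in W_v$, and use (9). For $y\notin\mathcal E$, put
$$h=\max\{2,\min(D(y),\,r-2/r)\}.$$
Then $|h-D(y)|\le C\lambda(y)$. By (⋆), some cone point $z$ of height $h$ has $|\phi_0(z)-y|\le C\lambda(y)$. It lies outside the root balls. Moreover, $\delta(z)\asymp\lambda(y)\asymp1/h$ and $\rho(z)\asymp P(y)$.

**(S4).** The modification does not affect $(-1,1)^n$.

Thus $(\phi,\delta)$ is a sketch.

## E Proofs of the Upper Bounds and Corollaries

### E.1 Proof of Theorem 4.1

We may assume $r\ge r_0$. Indeed, for $1\le r<r_0$ the radial rearrangement from $\gamma_r$ to $\gamma_{r_0}$ is $C$-Lipschitz, since both radial densities are comparable to $t^{n-1}$. Also, increasing $r$ only decreases $\kappa$ and $\Theta_{\rm tail}$.

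Apply Proposition C.2 to the sketch of Appendix D, and set
$$g_*=G_*\circ H_0\circ\Psi.$$
This is a generator. Writing $\tilde z=H_0(\Psi(z))$, we have
$$\mathcal S_{g_*}(z)\le C\,\frac{\lambda(\phi(\tilde z))}{\delta(\tilde z)},\qquad|g_*(z)-\phi(\tilde z)|\le C\lambda(\phi(\tilde z)).$$
If $\tilde z\in W_v$, the ratio is comparable to $\kappa(v)\asymp\kappa(g_*(z))$. Otherwise it equals $e^{s(\tilde z)^2/2}$, which is at most $C$ off the long bridges.

Let $E_*$ be the set where $\tilde z$ lies in a long bridge. Its image lies within $C$ of $\mathcal T$, and
$$\mathcal S_{g_*}\le C\big(1+\kappa\circ g_*+X\big),\qquad X:=e^{s(\tilde z)^2/2}\,\mathbf 1_{E_*}.\tag{10}$$
On $E_*$ we have $\mathcal S_{g_*}\le CX\le CM$. ∎

### E.2 Proof of Theorem 4.2

By Theorem 3.2, it suffices to bound the mean of each term of (10) over a set $E$ of measure $\alpha$.

**The constant term.** Since $\log(1+x)/x$ is decreasing, $\Theta_{\rm val}(\alpha)\ge\Theta_{\rm val}(1)\asymp\Lambda\ge1$.

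**The tail term.** By (2) and (3), and because $1/n<1$,
$$\mathbb E[\kappa\circ g_*;E]\le C\int_0^\alpha\Theta_{\rm tail}(\beta)\,d\beta\le C\alpha\,\Theta_{\rm tail}(\alpha).$$

**The valley term.** We may assume $\ell\ge1$, as otherwise $X=0$. The law of $\tilde z$ is at most $C\rho$, so (8) applies to it. For $0<t\le M$,
$$\mathbb E[X;E]\le t\alpha+\mathbb E[X;X>t]\le t\alpha+C\,\big|\{s\in[0,\ell/2]:e^{s^2/2}>t\}\big|.$$
On $[0,\ell/2]$ we have $\ell^2/8-s^2/2\ge(\ell/2-s)\ell/4$. So the last set has length at most $(4/\ell)\log(M/t)$. Choose $t=M/(1+x)$ with $x=\alpha\Lambda M$. Then
$$\mathbb E[X;E]\le\frac{x}{\Lambda(1+x)}+\frac{C\log(1+x)}\Lambda\le C\alpha\,\Theta_{\rm val}(\alpha).\qquad∎$$

### E.3 Proofs of the Corollaries

**Corollary 4.3.** The upper bound is Theorem 4.1. The lower bound $cM$ is the second assertion of Theorem 3.2. The lower bound $\sup_U\kappa$ follows from Theorem 3.1, since every nonempty open subset of $U$ has positive mass. ∎

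**Corollary 4.4.** We use the classical majorization argument. For $t\ge0$,
$$\mathbb E(\mathcal S_g-t)_+=\sup_{0<\alpha\le1}\alpha\big(\bar{\mathcal S}_g(\alpha)-t\big).$$
So Theorem 4.2 proves the claim for $F=(\cdot-t)_+$. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of these functions. ∎

**Corollary 4.5.** The first assertion is Theorem 4.2 at $\alpha=1$. For $q>1$, Jensen's inequality gives $\mathbb E\,\mathcal S_g^q\ge\alpha\bar{\mathcal S}_g(\alpha)^q$. At $\alpha=1/(\Lambda M)$, this is at least $c^qM^{q-1}/\Lambda$. Conversely, (2), (8) and (10) give
$$\mathbb E\,\mathcal S_{g_*}^q\le C_q\Big(1+\mathbb E\,e^{q(|Z|^2-r^2)/2n}+\int_0^{\ell/2}e^{(q-1)s^2/2}ds\Big)\le C_q'\,\frac{M^{q-1}}\Lambda$$
when $q<n$ or $r=\infty$. Finally, for $r<\infty$, Theorem 3.1 and $p\asymp e^{-D^2/2}$ give
$$\mathbb E\,\mathcal S_g^n\ge e^{-r^2/2}\int_{\mathbb R^n}e^{D^2/2}\,p=\infty.\qquad∎$$
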